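# Learning Model-Based Sparsity Is Inherently Sequential

Claude

*Autonomous unpublished manuscript*

**Abstract.** Projected gradient descent recovers a structured-sparse parameter at a linear rate. Many later methods try to replace its long chain of iterations by a few stronger steps. We show that for Gaussian designs the chain is necessary. Consider decoders that make $w$ linear comparisons per round and have unlimited computing power. They include the usual greedy pursuits and all ReLU networks. We prove that recovering $k$-sparse vectors in $\mathbb R^p$ to accuracy $\epsilon$ from $n$ Gaussian measurements takes on the order of $\min\{k\log(p/n),\log(1/\epsilon)\}/\log w$ rounds. When $k$, $n$ and $p$ are polynomially separated, projected gradient descent is therefore optimal in depth up to a constant factor. For an arbitrary sparsity model, the number of rounds is governed by a combinatorial depth of the model. We then allow arbitrary arithmetic between comparisons. If learning parity with noise over large fields is hard, exact recovery at polynomial sparsity still takes $k^{1-o(1)}$ rounds. Finally, for a model with a trivial projection, recovery is P-complete at every restricted condition number above one.

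## I. Introduction

High-dimensional estimation is often possible because the unknown parameter has few non-zero entries, arranged in a known pattern [2]. When the design is well conditioned on such parameters, they can be recovered in polynomial time. The standard algorithms are iterative, and each iteration must wait for the previous one. On parallel hardware, or when the algorithm is unrolled into a neural network, the number of iterations is a cost that more processors do not remove.

Bahmani, Boufounos and Raj [1] showed that projected gradient descent converges linearly for every combinatorial sparsity model under their Stable Model-Restricted Hessian (SMRH) condition. This extended the guarantees of [2], [3], and the rate for random designs is studied further in [4]. Several lines of work seek faster convergence. With least squares steps, $O(k)$ iterations suffice for exact recovery [5], [6]. Stagewise methods select many coordinates at once [7]. Newton-type methods converge quadratically once they are close to the solution [8]. Learned decoders train the matrices used in each iteration [9], [10]. This raises the question of whether some method can recover every signal in, say, polylogarithmically many steps.

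The lower bounds we know do not answer it. Those in [11] and [12] concern a fixed thresholding architecture and a class of first-order methods. For scale-invariant networks of unrestricted width, one hidden layer fails and two suffice for approximate recovery [13]. The depth separations of [14], [15] use oscillating or curved targets, whereas sparse recovery has piecewise linear decoders. Linear programming is hard to parallelize in general [16], [17], but the hard instances are not well-conditioned recovery problems. Hardness of sparse regression, as in [18], relies on large condition numbers. Lower bounds for adaptive sensing [19] count rounds of measurement rather than rounds of computation.

We prove that recovery is sequential in three senses.

1. For decoders that compare polynomials of bounded degree, we give an unconditional lower bound for every sparsity model (Theorem 1). For Gaussian designs and plain sparsity it is tight up to constants (Corollary 2). It implies that no network of polynomial width, however trained, improves the depth of projected gradient descent by more than a constant factor in the polynomial regime (Corollary 3).
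2. For algorithms with unrestricted arithmetic, we reduce learning parity with noise over large fields to shallow exact recovery from Gaussian measurements (Theorem 2). Under that assumption, the $O(k)$ iterations of [5], [6] are nearly optimal.
3. For algorithms that operate on bits, model-based recovery is P-complete under an arbitrarily strong SMRH condition (Theorem 3).

The first two results have a common explanation. An algorithm that never uses the order of the real numbers would also decode random linear codes over finite fields. A comparison does use the order, but it sees only the largest coefficients not yet identified, unless the compared expression cancels them. Cancelling many coefficients whose positions are unknown is again a decoding problem.

That rapidly decaying signals slow down particular pursuits is well known [5], [6]. Our adversary is related to the infinitesimal adversaries for linear decision trees [20] and to Schmidt's game of nested balls [21]. Our notion of depth is modeled on Littlestone's dimension [22], and the encoding in Theorem 3 on the Sherali–Adams hierarchy [23].

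Section II defines the problem and the classes of algorithms. Section III states the lower bounds. Section IV applies them to Gaussian designs and gives matching algorithms. Section V concludes, and the Appendix contains the proofs of the theorems.

*Notation.* We write $[p]=\{1,\dots,p\}$. The $i$-th column of $X$ is $X_i$, and $X_A$ and $\theta_A$ are restrictions to an index set $A$. The standard basis vectors are $e_i$. The Euclidean and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. Signs take values in $\{-1,0,1\}$. The letters $c$ and $C$ denote positive absolute constants, and $\asymp$ means equality up to such constants.

## II. Problem Statement and Algorithms

We use the sparsity models of [1].

**Definition 1.** Let $\mathcal C_k$ be a non-empty family of subsets of $[p]$ of size at most $k$. The model $\mathcal M$ that it generates consists of all subsets of its members. A vector belongs to the model if its support does. We put $d=k+\log|\mathcal C_k|$. *Plain sparsity* is the model generated by all $k$-element sets.

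Given $X\in\mathbb R^{n\times p}$ and $y=X\theta$ with $\theta$ in the model, the task is to find $\theta$. We call $X$ *Gaussian* if its entries are independent $N(0,1/n)$ variables.

Let $\delta=\delta(X)$ be the least number such that $|\|Xu\|^2-\|u\|^2|\le\delta\|u\|^2$ whenever $u$ is supported on a union of three members of $\mathcal C_k$. The least squares cost then satisfies the SMRH condition with conditioning at most $(1+\delta)/(1-\delta)$. For Gaussian $X$ and $0<t<1$, the standard singular value bounds [24, Ch. 4] and a union bound give

$$\mathbb P(\delta>t)\le 2\exp(Cd-ct^2n).\tag{1}$$

With $\mathrm P_{\mathcal M}$ denoting projection onto the model, projected gradient descent is

$$\theta^{(0)}=0,\qquad \theta^{(i+1)}=\mathrm P_{\mathcal M}\big[\theta^{(i)}+X^{\mathsf T}(y-X\theta^{(i)})\big].$$

If $\delta\le1/4$ and $y=X\theta+\nu$, then [1, Corollary 1] gives

$$\|\theta^{(i)}-\theta\|\le(2\delta)^i\|\theta\|+5\|\nu\|.\tag{2}$$

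We compare this method with two large classes of algorithms.

**Definition 2.** An $(L,w,\Delta)$*-decoder* knows $X$ and the model, and works in $L$ rounds. In each round it chooses at most $w$ real polynomials of degree at most $\Delta$ and learns their signs at $y$. It then chooses a polynomial map $g:\mathbb R^n\to\mathbb R^p$ of degree at most $\Delta$ and returns $\widehat\theta=g(y)$. Each choice may depend arbitrarily on $X$, on a random seed, and on the earlier answers.

*Remark 1.* Once the earlier supports are fixed, an iterate of projected gradient descent is linear in $y$. The $k$ largest entries of a vector $v$ are determined by the signs of $v_i\pm v_{i'}$. For plain sparsity, $L$ iterations thus form an $(L,p^2,1)$-decoder. Least squares on a selected support is also linear in $y$, so the pursuits of [5], [6] use $O(1)$ rounds per iteration. Block thresholding uses $\Delta=2$.

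A network with $L$ hidden layers, piecewise linear activations and at most $w$ breakpoints per layer is an $(L,w,1)$-decoder. Its weights may be arbitrary functions of $X$, its activations may be discontinuous, and it may have skip connections.

The second class drops the bound on the degree and charges for computation instead.

**Definition 3.** An *arithmetic network* is a directed acyclic graph whose inputs are the constant $1$ and the entries of $X$ and $y$. It has binary gates $+,-,\times,\div$, with $a/0=0$, unary gates $\operatorname{sgn}$, and $p$ output nodes. Its *size* is the number of nodes. Its *sign depth* is the largest number of sign gates on a path that starts at an entry of $y$. A randomized network is a distribution over networks.

*Remark 2.* Sign depth is at most the ordinary depth. Preprocessing of $X$ contributes nothing to it. Neither do zero tests (computed as $a/a$), matrix inversion, reweighted least squares, or Newton steps for rational equations.

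## III. Theoretical Analysis

### A. Model Depth and Spread Designs

The first quantity measures how long a support can stay unpredictable while its elements are disclosed one at a time.

**Definition 4.** Let $m>k$. An $m$*-tree* for $\mathcal M$ is a complete $m$-ary tree with edges labeled by coordinates, such that the edges leaving a node have distinct labels and the labels on each root-to-leaf path form a set in $\mathcal M$. The *depth* $D_m(\mathcal M)$ is the largest height of an $m$-tree.

Since $m>k$, some path uses a new label at every step, so $D_m\le k$. For $k<m\le p$ we have the following examples.

- Plain sparsity has $D_m=k$.
- Unions of $k/b$ blocks, from a partition into blocks of size $b$, have $D_m=k/b$.
- Rooted $k$-node subtrees of a complete binary tree have $D_m\ge\lfloor k/\log_2(p+1)\rfloor$.
- Single intervals of length $k$ have $D_m=1$ once $m\ge2k$.

The second definition is a quantitative form of general position.

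**Definition 5.** The design $X$ is *spread* if all its columns have norm at most $2$ and, for every unit vector $v$, fewer than $2n$ columns satisfy $|\langle v,X_i\rangle|<p^{-2}$.

Section IV verifies this condition for Gaussian designs.

### B. Limit on the Accuracy

**Theorem 1.** *Let $\mathcal M$ be a model with $k\le n$. Let $64n\le m\le p\le w$ and $\Delta\ge1$, and put*

$$j=2\Delta+\left\lceil\frac{12\log w}{\log(m/n)}\right\rceil.$$

*Suppose that $(L+1)j\le D_m(\mathcal M)$. Then there is a distribution on model vectors $\theta$ with $\|\theta\|\le1$ such that, for every spread design and every $(L,w,\Delta)$-decoder,*

$$\|\widehat\theta-\theta\|\ge w^{-14\Delta(L+1)}$$

*with probability at least $1-1/w$.*

Thus each round gains at most $O(\Delta\log w)$ bits of accuracy until the depth of the model is exhausted. The hard distribution does not depend on the decoder, so training on that distribution does not help.

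*Remark 3.* Some assumption on the design is needed. With a hashing design of $O(k\log p)$ rows, coordinatewise medians recover a fixed $k$-sparse vector exactly with high probability [25]. They take one round of linear comparisons.

### C. Unrestricted Arithmetic

For a prime $q$, let $\mathrm{LPN}(n,p,j,q)$ be the following problem. The input is a uniform matrix $H\in\mathbb F_q^{n\times p}$ and a vector in $\mathbb F_q^n$. The vector is either uniform and independent of $H$, or equal to $\sum_{a=1}^j u_aH_{i_a}$ with independent uniform $i_a\in[p]$ and $u_a\in\mathbb F_q$. The *advantage* of a test is the difference between its acceptance probabilities in the two cases. This is the syndrome form of learning parity with noise.

**Theorem 2.** *Let $X$ be a random matrix with a density, let $(L+1)j\le k$, and fix $s$. There is a distribution on $k$-sparse vectors $\theta$, independent of $X$, with the following property. Suppose that a randomized arithmetic network of size at most $s$ and sign depth at most $L$ returns a vector with the support of $\theta$ with probability $\pi$. Then for some prime $q\le2^{15s}$, a Boolean circuit of size $s^{O(1)}$ solves $\mathrm{LPN}(n,p,j,q)$ with advantage at least*

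$$\frac1s\left(\pi-\frac{k+1}{p}\right)-2^{-5s}.$$

The theorem is unconditional. To obtain a lower bound from it we use the low-noise LPN assumption over large fields, versions of which are widely used in cryptography [26], [27].

**Assumption 1.** For every constant $\alpha>0$, if $2n\le p\le n^{O(1)}$ and $\log q\le n^{O(1)}$, then circuits of polynomial size have advantage $n^{-\omega(1)}$ in $\mathrm{LPN}(n,p,\lceil n^\alpha\rceil,q)$.

**Corollary 1.** *Suppose Assumption 1 holds. Let $X$ be Gaussian, with $2n\le p\le n^{O(1)}$ and $n^{\Omega(1)}\le k\le n/2$. Every family of arithmetic networks of polynomial size that recovers each $k$-sparse vector with probability at least $1/2$ has sign depth $k^{1-o(1)}$ or more.*

*Proof.* Fix $\alpha>0$. If $(L+1)\lceil n^\alpha\rceil\le k$ for infinitely many $n$, then Theorem 2 gives an inverse polynomial advantage for these $n$, contrary to the assumption. Hence $L+1>k/\lceil n^\alpha\rceil$ for all large $n$, and $\alpha$ was arbitrary. ∎

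When $n\ge Cd$, hard thresholding pursuit has polynomial size and sign depth $O(k)$ [6]. The exponent in Corollary 1 is therefore optimal.

*Remark 4.* The proof uses the assumption only to exclude small circuits for non-zero polynomials that vanish on sparse instances. Excluding them cannot be avoided. Suppose that $P\not\equiv0$ and $P(X,X\theta)=0$ for all $X$ and all $k$-sparse $\theta$. Let $X^{(i)}$ be the Gaussian design with column $i$ resampled. Almost surely, $P(X^{(i)},y)=0$ exactly when $\theta_i=0$, because otherwise $(X^{(i)},y)$ has a density. A small circuit for $P$, given fresh Gaussian inputs, would thus find the support without any sign gate.

### D. Bit Operations

Algorithms that read the binary digits of their input fall outside both classes. For them we consider the *group model* of size $b$, in which the coordinates are divided into groups of size $b$ and each group has at most one non-zero entry. Projection onto this model keeps the largest entry of each group.

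**Theorem 3.** *For every $\delta_0\in(0,1/4]$ there is a constant $b$ for which the following promise problem is P-complete under logarithmic-space reductions. The input consists of rational $X$ and $y$ and an index $i$, where $\delta(X)\le\delta_0$ and $y=X\theta$ for some $\theta$ in the group model of size $b$. The question is whether $\theta_i\ne0$.*

Unless $\mathrm P=\mathrm{NC}$, no SMRH conditioning above one guarantees exact recovery in polylogarithmic time with polynomially many processors.

## IV. Application in Gaussian Linear Models

### A. Verifying the Spread Condition

**Lemma 1.** *A Gaussian design is spread with probability at least $1-pe^{-n/2}-(37/n)^n$.*

*Proof.* By Gaussian concentration, all columns have norm at most $2$ except with probability $pe^{-n/2}$. Put $\eta=p^{-2}$ and take an $\eta/2$-net of the unit sphere with at most $(5/\eta)^n$ points. If the columns are bounded and $X$ is not spread, then some net point $v$ has $|\langle v,X_i\rangle|\le2\eta$ for $2n$ columns. For fixed $v$, these inequalities hold independently, each with probability at most $2\eta\sqrt n$. The union bound gives

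$$(5/\eta)^n\left(\frac{ep}{2n}\right)^{2n}(2\eta\sqrt n)^{2n}=(5e^2/n)^n.\qquad∎$$

### B. The Number of Rounds

The following decoders show that depth is the relevant parameter of a model. They use projected gradient descent between rounds.

**Theorem 4.** *Let $X$ be Gaussian with $n\ge Cd$. With probability at least $1-e^{-cn}$, every vector in the model is recovered exactly by*

*(i) a $(D_{\lfloor n/2\rfloor}(\mathcal M)+1,\ 51n^3,\ 1)$-decoder;*

*(ii) for plain sparsity with $p\ge64n$, and each $j\in[k]$, a $(\lfloor k/j\rfloor+1,\ 51n^3(p/n)^{2j},\ 1)$-decoder.*

Let $L(\epsilon,w)$ be the least $L$ for which some $(L,w,1)$-decoder has error at most $\epsilon$ on each model vector of norm at most one. A randomized decoder must achieve this with probability at least $1/2$.

**Corollary 2.** *Let $X$ be Gaussian, with $C(d+\log p)\le n\le p/64$ and $w\ge p^6$. The following hold with probability at least $1-e^{-cn}$.*

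*(i) For every $m$ with $64n\le m\le p$,*

$$\frac{\log(m/n)}{15\log w}\,D_m(\mathcal M)-1\ \le\ L(0,w)\ \le\ D_{\lfloor n/2\rfloor}(\mathcal M)+1.$$

*(ii) For plain sparsity and $0\le\epsilon\le1/2$,*

$$1+L(\epsilon,w)\ \asymp\ 1+\frac{\min\{k\log(p/n),\ \log(1/\epsilon)\}}{\log w}.$$

*Proof.* For $\Delta=1$, the integer $j$ of Theorem 1 is at most $15\log w/\log(m/n)$. By Lemma 1 and that theorem, a decoder with error $\epsilon$ has either $(L+1)j>D_m$ or $\epsilon\ge w^{-14(L+1)}$. This gives both lower bounds, with $m=p$ in (ii). The upper bound in (i) is Theorem 4(i).

For exact recovery in (ii), apply Theorem 4(ii) with

$$j=\min\left\{k,\left\lfloor\frac{\log w}{4\log(p/n)}\right\rfloor\right\}\ge1.$$

Both $51n^3$ and $(p/n)^{2j}$ are then at most $\sqrt w$.

For approximate recovery, we may assume $\delta\le1/4$ by (1), so each entry of $y$ lies in $[-2,2]$. One round can shrink the interval known to contain each entry by a factor of $\sqrt w$. After $L$ rounds, $y$ is known to within $4\sqrt n\,w^{-L/2}$. Applying (2) to this approximation gives error at most $\epsilon$ with $L=O(1+\log(1/\epsilon)/\log w)$. ∎

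In the polynomial regime, the optimal order is attained by projected gradient descent itself.

**Corollary 3.** *Fix $a\in(0,1)$ and $b\ge2$. Consider plain sparsity and a Gaussian design with $dp^a\le n\le p^{1-a}$. With probability tending to one as $p\to\infty$, the following hold for $1\le L\le ak/(30b)$, with errors measured in the worst case over $k$-sparse vectors of norm at most one.*

*(i) Every piecewise linear network with $L$ hidden layers and at most $p^b$ breakpoints per layer has error at least $p^{-28bL}$.*

*(ii) Error at most $p^{-aL/3}$ is attained by $L$ steps of projected gradient descent, and also by a ReLU network with skip connections and $L$ hidden layers of width $2p$.*

*Proof.* For (i), apply Remark 1, Lemma 1 and Theorem 1 with $m=p$ and $w=p^b$. Here $j\le15b/a$, so $(L+1)j\le k$.

For (ii), the bound (1) gives $2\delta\le p^{-a/3}$ with probability tending to one, and (2) proves the first claim. For the second we use the familiar soft thresholding argument (cf. [10]). Suppose an iterate has error at most $R$ and at most $k$ non-zero entries outside $S=\operatorname{supp}\theta$. The gradient step produces $\theta+h$, where $\|h_{S\cup A}\|\le\delta R$ whenever $|A|\le k$. Soft thresholding at level $\delta R/\sqrt k$ therefore keeps at most $k$ entries outside $S$, and it leaves error at most $2\delta R$. This step is one layer of $2p$ ReLU units. ∎

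## V. Conclusion

For Gaussian designs, the long chain of iterations in projected gradient descent reflects the problem itself. Decoders with polynomially many comparisons of bounded degree gain only $O(\log p)$ bits per round until they exhaust the depth of the model. Under the LPN assumption, arbitrary arithmetic does not substantially shorten exact recovery.

The results have limits. The hard signals have coefficients on many scales, which is necessary because (2) quickly reveals the support of a signal with moderate dynamic range. When $n$ is only a constant multiple of $d$, a logarithmic factor separates (2) from Theorem 1. Corollary 1 is conditional and concerns exact recovery, with no bound on the dynamic range. Theorem 3 uses the group model and a specially constructed design. Whether recovery is P-complete for plain sparsity under a small restricted isometry constant is not settled here.

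## Appendix: Proofs

### Proof of Theorem 1

The hypotheses imply $2\Delta\le j\le k\le n\le w/64$. Put $\gamma=w^{-3}$ and $\rho=w^{-11\Delta}$.

Write a polynomial of degree at most $\Delta$ as $P(z)=\sum_{r=0}^{\Delta}\mathsf T_r(z,\dots,z)$ with symmetric tensors $\mathsf T_r$, and set $\|P\|_*=\max_r\|\mathsf T_r\|_F$. On the unit ball, $P$ is bounded by $(\Delta+1)\|P\|_*$ and has Lipschitz constant at most $\Delta^2\|P\|_*$.

Fix an $m$-tree of height $(L+1)j$. Starting at a node with at least $j$ levels below it, take $j$ uniformly random downward steps, with labels $i_1,\dots,i_j$. Let $u_1,\dots,u_j$ be independent of the steps and of each other, and uniform on $[-1,1]$. Define

$$\xi=\frac1{4j}\sum_{a=1}^j u_ae_{i_a}.\tag{3}$$

Then $\|\xi\|\le1/4$, and $\|X\xi\|\le1/2$ for a spread design.

**Lemma 2.** *Let $X$ be spread and let $P\not\equiv0$ have degree at most $\Delta$. From any starting node, with probability at least $1-2\gamma$,*

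$$|P(X\xi)|\ge w^{-9\Delta}\|P\|_*.$$

*In that case $P$ has constant sign on the ball of radius $\rho$ around $X\xi$.*

*Proof.* Choose $r$ with $\|\mathsf T_r\|_F=\|P\|_*$. We reveal the labels in order and contract this tensor with $r$ of the corresponding columns.

Suppose the current tensor $\mathsf T$ has positive order. The linear map $x\mapsto\mathsf T(x,\cdot,\dots,\cdot)$ has a singular value of at least $\|\mathsf T\|_F/\sqrt n$. If $v$ is the corresponding right singular vector, then

$$\|\mathsf T(X_i,\cdot,\dots,\cdot)\|_F\ge|\langle v,X_i\rangle|\,\|\mathsf T\|_F/\sqrt n.$$

Call the next label $i$ a success if $|\langle v,X_i\rangle|\ge p^{-2}$, and in that case replace $\mathsf T$ by its contraction with $X_i$. The label is uniform among $m$ distinct coordinates, so its conditional probability of failure is at most $2n/m$.

Having fewer than $r$ successes requires at least $j/2$ failures. Since $m\ge64n$, this has probability at most

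$$2^j(2n/m)^{j/2}=(8n/m)^{j/2}\le(n/m)^{j/4}\le\gamma.$$

Otherwise there are positions $a_1<\dots<a_r$ with

$$|\mathsf T_r(X_{i_{a_1}},\dots,X_{i_{a_r}})|\ge(p^2\sqrt n)^{-r}\|P\|_*.$$

Fix such a sequence of labels and regard $Q(u)=P(X\xi)$ as a polynomial on $K=[-1,1]^j$. Its mixed derivative in $u_{a_1},\dots,u_{a_r}$ at the origin is $r!\,(4j)^{-r}\,\mathsf T_r(X_{i_{a_1}},\dots,X_{i_{a_r}})$. Bernstein's inequality states that $|f'(0)|\le\Delta\sup_{[-1,1]}|f|$ for univariate $f$ of degree at most $\Delta$. Applying it in each of these $r$ variables gives

$$\sup_K|Q|\ge(4j\Delta p^2\sqrt n)^{-\Delta}\|P\|_*.$$

The Brudnyi–Ganzburg inequality [28] states that, for a convex body $K\subset\mathbb R^j$, a subset $E\subset K$ of positive volume, and a polynomial $Q$ of degree at most $\Delta$,

$$\sup_K|Q|\le\left(\frac{4j\operatorname{vol}K}{\operatorname{vol}E}\right)^{\Delta}\sup_E|Q|.$$

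Hence $|Q(u)|\ge(\gamma/4j)^\Delta\sup_K|Q|$ except with probability $\gamma$. The first claim follows because $\gamma/(16j^2\Delta p^2\sqrt n)\ge w^{-9}$. The second follows from the Lipschitz bound, since $\Delta^2\rho<w^{-9\Delta}$. ∎

*The distribution.* Take a uniform root-to-leaf path and cut it into $L+1$ segments of length $j$. Form $\xi_0,\dots,\xi_L$ from these segments by (3), with independent coefficients. Set

$$\theta=\sum_{t=0}^{L}\rho^t\xi_t,\qquad y_t=X\sum_{t'<t}\rho^{t'}\xi_{t'}.$$

Then $\theta$ belongs to the model and $\|\theta\|\le1$. Let $B_t$ be the ball of radius $\rho^t$ around $y_t$. These balls are nested, and all of them contain $y=y_{L+1}$.

*The rounds.* Fix the decoder's seed. Suppose that the answers in the first $t$ rounds are constant on $B_t$, which is vacuous for $t=0$. The tests of round $t+1$ are then determined by the first $t$ segments and their coefficients. Conditionally on these, apply Lemma 2 to $z\mapsto P(y_t+\rho^tz)$ for each test $P\not\equiv0$. Except with probability $2\gamma w$, all answers of round $t+1$ are constant on $B_{t+1}$.

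By induction, except with probability $2\gamma wL$, the output map $g$ is determined before the last segment is drawn.

*The output.* Put $G_i(z)=g_i(y_L+\rho^Lz)$, so that $\widehat\theta_i=G_i(X\xi_L)$. Let

$$I=\{i:\|G_i\|_*\ge w^{-5}\rho^L\}.$$

Suppose first that $|I|>k$. By Lemma 2, except with probability $2\gamma p$, we have $|\widehat\theta_i|\ge w^{-9\Delta-5}\rho^L$ for all $i\in I$. One of these coordinates lies outside the support of $\theta$, so the error is at least this large.

Suppose instead that $|I|\le k$. Except with probability $(k/m)^j\le\gamma$, some label $i$ of the last segment lies outside $I$. Take the first such label and condition on everything but its coefficient. Then $\theta_i$ is uniform on an interval of length $\rho^L/(2j)$, so $|\theta_i|\ge\gamma\rho^L/(4j)$ except with probability $\gamma$. On the other hand,

$$|\widehat\theta_i|\le(\Delta+1)w^{-5}\rho^L\le\gamma\rho^L/(8j).$$

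The error is therefore at least $\gamma\rho^L/(8j)\ge w^{-4}\rho^L$.

In both cases the error is at least $w^{-14\Delta(L+1)}$. The total exceptional probability is at most $2\gamma(Lw+p+1)\le1/w$. ∎

### Proof of Theorem 2

Let $\mathcal P$ be the set of non-zero polynomials in $(X,y)$ that can be computed from the variables and $1$ with at most $5s$ gates $+,-,\times$. This set is finite, and its members have integer coefficients.

Say that $P$ *vanishes on* $J=(i_1,\dots,i_j)$ if $P(X,\sum_au_aX_{i_a})$ is the zero polynomial in $(X,u)$. For uniform $J\in[p]^j$, put

$$\beta=\max_{P\in\mathcal P}\ \mathbb P(P\text{ vanishes on }J).$$

We first prove

$$\pi\le s\beta+(k+1)/p,\tag{4}$$

and then turn $\beta$ into an advantage for LPN.

*The distribution.* Let $J_0,\dots,J_L$ be independent uniform tuples with entries $i_{t,a}$. Let the coefficients $u_{t,a}$ be independent and uniform on $[-1,1]$. For positive scales $\tau_t$, put

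$$\xi_t=\sum_{a=1}^j u_{t,a}e_{i_{t,a}},\qquad\theta=\sum_{t=0}^L\tau_t\xi_t,\qquad y_t=X\sum_{t'\le t}\tau_{t'}\xi_{t'}.$$

Thus $y=y_L$. We choose the scales successively, starting with $\tau_0=1$.

Suppose $\tau_0,\dots,\tau_t$ are fixed. By continuity and the finiteness of $\mathcal P$, there is a deterministic $\epsilon_t>0$ for which the following fails with probability at most $1/(p(L+1))$: every $P\in\mathcal P$ that is non-zero at $(X,y_t)$ has the same sign at $(X,y_t+Xh)$ whenever $\|h\|_1\le\epsilon_t$. Take $\tau_{t+1}=\min_{t'\le t}\epsilon_{t'}/k$.

Since $Lj\le k$, with probability at least $1-1/p$ we have, for all $P\in\mathcal P$ and $t\le t'\le L$,

$$P(X,y_t)\ne0\ \Longrightarrow\ \operatorname{sgn}P(X,y_{t'})=\operatorname{sgn}P(X,y_t).\tag{5}$$

This distribution does not depend on the network. By averaging, it suffices to prove (4) for a deterministic network.

*Formal values.* Call a node a preprocessing node if it is not reachable from $y$. The *level* of any other node is the largest number of sign gates on a path from $y$ to it, counting the node itself. Levels range from $0$ to $L$.

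Given values for the sign gates, assign a formal fraction $N_v/M_v$ to every node $v$. Inputs and sign gates have denominator $1$. At other gates use the usual rules for fractions, without cancellation, except that division by an identically zero fraction gives $0/1$. Each node costs at most four division-free gates, so every numerator that is not identically zero belongs to $\mathcal P$. Every denominator is a product of such numerators from preceding nodes.

We assign values to the sign gates as follows. A preprocessing sign gate receives its true value, which depends only on $X$. A sign gate of level $t+1$ with input $v$ receives

$$\operatorname{sgn}\big(N_v(X,y_t)\,M_v(X,y_t)\big).$$

By induction, the formal fractions at level $t$ are determined by $X$ and $\xi_0,\dots,\xi_{t-1}$. In particular they are independent of $J_t$.

*Accidental zeros.* Call a node $v$ of level $t$ *bad* if $N_v\not\equiv0$ but $N_v(X,y_t)=0$. Given the tuples, $X$ and the coefficients have a joint density. So almost surely, for all $P\in\mathcal P$, the equality $P(X,y_t)=0$ holds only if it holds identically in $X$ and the coefficients. Setting the coefficients of $\xi_0,\dots,\xi_{t-1}$ to zero then shows that $P$ vanishes on $J_t$.

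Since $N_v$ is independent of $J_t$, the node is bad with probability at most $\beta$. The numerators of preprocessing nodes lie in a finite set of polynomials in $X$, and almost surely none of the non-zero ones vanishes at $X$.

*The output.* Suppose that (5) holds and no node is bad. At a node of level $t$, the denominator and any non-zero numerator are then non-zero at $(X,y_t)$ and keep their signs at $(X,y)$. Induction through the network shows that the assigned signs are the true ones on input $(X,y)$, and that every node takes the value of its formal fraction.

The support of the output is therefore the set $I$ of output nodes whose numerators are not identically zero. This set is independent of $J_L$. The support of $\theta$ has at most $k$ elements and almost surely contains $i_{L,1}$. Hence

$$\mathbb P(I=\operatorname{supp}\theta)\le\mathbb P(|I|\le k,\ i_{L,1}\in I)\le k/p.$$

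Adding the exceptional probabilities proves (4).

*Passing to a finite field.* Let $P$ attain $\beta$, and put $s'=5s$. By induction on the gates, $P$ has degree at most $2^{s'}$ and the absolute values of its coefficients sum to at most $2^{2^{s'}}$. A fixed non-zero coefficient thus has at most $2^{s'}$ prime divisors.

The interval $(2^{2s'},2^{3s'}]$ contains at least $2^{3s'}/(3s')-2^{2s'}>2^{s'}$ primes. Choose one of them, $q$, modulo which $P$ remains non-zero.

The test evaluates $P$ modulo $q$ on the LPN input and accepts if the result is zero. This takes a Boolean circuit of size $s^{O(1)}$. In the uniform case it accepts with probability at most $2^{s'}/q\le2^{-s'}$, by the Schwartz–Zippel lemma. In the sparse case it accepts with probability at least $\beta$, because vanishing on $J$ is an identity over the integers. Together with (4), this proves the theorem. ∎

### Proof of Theorem 3

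*Membership.* The columns on the support of $\theta$ are linearly independent. By Cramer's rule, the non-zero entries of $\theta$ have magnitudes between $2^{-B}$ and $2^B$, where $B$ is polynomial in the input length. By (2), polynomially many steps of projected gradient descent decide whether $\theta_i\ne0$. In exact arithmetic, each step increases the bit length by at most a fixed polynomial amount.

*Hardness.* We reduce from evaluation of Boolean circuits with fan-in two, which is P-complete [29]. Choose $\ell\ge2$ with $b=2^\ell\ge6/\delta_0$. Number the wires in topological order with the inputs first, and add dummy inputs so that there are at least $\ell$ of them. Let $v_i\in\{\pm1\}$ be the value of wire $i$.

Create one group for each $\ell$-element set $T$ of wires, with coordinates indexed by $z\in\{\pm1\}^T$. The total number $p$ of coordinates is polynomial in the circuit size. Let $\eta$ be the largest power of two not exceeding $\delta_0/(6p)$. The intended solution is

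$$\theta_T(z)=\eta^{\max T}\,\mathbf 1\{z=v|_T\}.$$

We construct equations that it satisfies without evaluating the circuit. For $U\subseteq T$, write $\chi_U(z)=\prod_{i\in U}z_i$. There is one equation for every $T$ and every proper subset $U\subsetneq T$.

If $U$ contains only input wires, then $\chi_U(v)$ is known, and the equation is

$$\sum_z\chi_U(z)\theta_T(z)=\eta^{\max T}\chi_U(v).$$

Otherwise the wire $\max U$ is the output of a gate. Replace it in $U$ by the inputs of that gate, and pad with input wires to obtain an $\ell$-element set $T'$. Then $\max T'<\max T$, and $\chi_U(v)=\phi(v|_{T'})$ for an explicit function $\phi$ with values $\pm1$. The equation is

$$\sum_z\chi_U(z)\theta_T(z)-\eta^{\max T-\max T'}\sum_{z'}\phi(z')\theta_{T'}(z')=0.$$

Take $\ell$ even and multiply all equations by $b^{-1/2}$. This gives a rational system $X\theta=y$.

Write $X=X^0+E$, where $X^0$ contains the first sum in each equation and $E$ the second. The functions $b^{-1/2}\chi_U$, for $U\subseteq T$, form an orthonormal basis on group $T$. Therefore

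$$\|X^0u\|^2=\|u\|^2-\frac1b\sum_T\langle\chi_T,u_T\rangle^2.$$

If $u$ has at most three non-zero entries per group, this lies between $(1-3/b)\|u\|^2$ and $\|u\|^2$. The matrix $E$ has fewer than $p$ rows, each of norm at most $\eta$, so its operator norm is at most $\eta\sqrt p$. Consequently

$$\delta(X)\le3/b+3\eta\sqrt p\le\delta_0.$$

Finally, let $T$ consist of the output wire and $\ell-1$ input wires. Let $z$ assign these inputs their known values and the output the value true. The circuit accepts exactly when $\theta_T(z)\ne0$. Every non-zero entry of $X$ and $y$ is a signed power of two with a polynomially bounded exponent, so the reduction runs in logarithmic space. ∎

### Proof of Theorem 4

Fix $A\subset[p]$ with $|A|\le n/2$, and put $n'=n-|A|$. Almost surely $X_A$ has full column rank. Let the rows of $Q$ be an orthonormal basis of the orthogonal complement of its range.

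Conditionally on $X_A$, the matrix $X'=\sqrt{n/n'}\,QX_{A^c}$ is Gaussian with $n'$ rows. Call $A$ *admissible* if $\delta(X')\le1/4$ for the model restricted to $A^c$. By (1), any fixed collection of at most $e^{4d}$ such sets is admissible with probability at least $1-e^{-cn}$.

**Lemma 3.** *If $A$ is admissible, one round of at most $51n^3$ linear comparisons either certifies that $\operatorname{supp}\theta\subseteq A$ or finds an element of $\operatorname{supp}\theta\setminus A$.*

*Proof.* Put $r=\sqrt{n/n'}\,Qy=X'\theta_{A^c}$ and $N=25n$. Ask for the signs of $Nr_a-lr_{a'}$ for all $a,a'\in[n']$ and all integers $|l|\le N$. The answers reveal whether $r=0$, which by admissibility means $\theta_{A^c}=0$.

If $r\ne0$, they identify an entry of largest magnitude and its sign. They also determine $r/\|r\|_\infty$ to within $1/N$ in each coordinate. The vector $\theta'=\theta_{A^c}/\|r\|_\infty$ satisfies $\|X'\theta'\|\ge1$, so $\|\theta'\|_\infty>1/(2\sqrt k)$.

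By (2), projected gradient descent on the approximate data finds a vector whose distance from $\theta'$ is at most $6\sqrt n/N<1/(4\sqrt k)$. Its largest entry therefore lies in the support of $\theta'$. ∎

We call this operation *probing* $A$. When a probe certifies containment, least squares on $A$ returns $\theta$ as a linear function of $y$. Both decoders maintain a set $S\subseteq\operatorname{supp}\theta$, initially empty. There are at most $|\mathcal M|\le e^d$ possibilities for $S$.

*(i)* Let $m=\lfloor n/2\rfloor$. For $S\in\mathcal M$, let $h(S)$ be the largest height of an $m$-tree all of whose paths have label sets $T$ with $S\cup T\in\mathcal M$. Put $h(S)=-1$ for $S\notin\mathcal M$, and define

$$A(S)=\{i:h(S\cup\{i\})\ge h(S)\}.$$

For $S\in\mathcal M$, this set has fewer than $m$ elements. Otherwise, joining $m$ of the corresponding trees at a new root would give a tree of height $h(S)+1$.

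The decoder probes $A(S)$ and adds the coordinate found to $S$. Every probe that does not finish the recovery decreases $h(S)$. This quantity starts at $D_m(\mathcal M)$ and stays non-negative, so $D_m(\mathcal M)+1$ rounds suffice. At most $e^d$ sets need to be admissible.

*(ii)* Partition $[p]$ into intervals of length $\lfloor n/(4j)\rfloor$, the last possibly shorter. There are at least $j$ and at most $16jp/n$ intervals. Let $\mathcal A$ consist of all unions of $j$ intervals. Its members have size at most $n/4$, and every set of at most $j$ coordinates lies in one of them. Moreover,

$$|\mathcal A|\le(16ep/n)^j\le(p/n)^{2j}.$$

In each round, probe $S\cup A$ for all $A\in\mathcal A$ simultaneously. These sets have size at most $k+n/4\le n/2$. If no probe finishes, the set of newly found coordinates is contained in no member of $\mathcal A$, so it has more than $j$ elements. Add them to $S$. Since $|S|\le k$, the decoder finishes within $\lfloor k/j\rfloor+1$ rounds.

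Over all $j\in[k]$, at most $ke^d(p/n)^{2k}\le e^{4d}$ sets need to be admissible. ∎
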